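# A double-logarithmic law for the forecast horizon of linear delay models on analytic flows with positive entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear delay models can fit a chaotic time series with very small one-step error and still forecast poorly. We determine how far their horizon can be extended for real-analytic flows with a compactly supported ergodic measure of positive entropy. Suppose the model is trained on infinite data with ridge parameter $\lambda\to0$, the sampling rate lies between $\ln(1/\lambda)$ and a power of $1/\lambda$, and the delay window is bounded below. For every sufficiently small error threshold, the mean-square forecast horizon then has exact order $\ln\ln(1/\lambda)$. It is unbounded, but no number of delays makes it grow faster. The upper bound follows from a barrier for all forecasts that depend analytically on past states with gain at most $B$. For Sinai–Ruelle–Bowen (SRB) measures, the best such horizon is $\lambda_1^{-1}\ln\ln B$ in the limit of large $B$ and then small threshold, where $\lambda_1$ is the largest Lyapunov exponent. We construct an analytic attractor on which plain linear autoregression attains this constant.

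## I. Introduction

Nonlinear vector autoregressive (NVAR) models forecast a time series by linear regression on a library of delayed and nonlinear features [1]. In an NVAR forecast, the features are recomputed from the predicted state at each step. One can instead propagate the features linearly, as in vector autoregression and Hankel dynamic mode decomposition [2, 3].

Gross [4] analyzed how the library affects training error and forecast horizon. For NVAR libraries that contain the vector field, the horizon found there is about $\lambda_1^{-1}\ln(1/\varepsilon)$, where $\varepsilon$ is the training error. For linear delay models, an extrapolation stencil gives small training error, but the experiments indicate that accurate forecasting fails. With 150 taps on the Halvorsen system, $\varepsilon\approx10^{-7}$ and the horizon is nearly zero. This leaves open whether finer sampling, more delays or higher precision would help.

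Several earlier results bear on this question. Koltai and Kunde [3] characterize when the linear prediction error vanishes with infinitely many delays. Hauser and Hölz [5] use entropy to bound the dictionary size needed for finite-time prediction; such bounds give no restriction when the number of delays is unlimited. Viswanath, Liang and Serkh [6] relate the horizon of recurrence-based prediction to entropy, and note that prediction by analytic continuation is unstable. The worst-case instability of continuation is known [7, 8]: along a strip, the number of correct digits decays exponentially with distance. Likewise, an exponential spectral tail is associated with exponential growth of the Krylov dimension explored by an observable [9]. These last results suggest a double-logarithmic horizon. They do not exclude that a filter adapted to a particular attractor does much better.

Here we prove that it cannot when the flow is analytic and has positive entropy. We identify the optimal constant for SRB measures. We also prove that the ordinary one-step least-squares model, iterated autonomously, reaches a horizon of the same order. The barrier combines Ledrappier–Young theory [10] with a count of polynomial sign patterns; bounding entropy by algebraic complexity is an idea familiar from Yomdin's work [11].

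## II. Linear delay model

Consider $\dot x=f(x)$, with $f$ real-analytic on an open subset of $\mathbb R^d$ and flow $x(t)=\Phi_t(x)$. Throughout, $\mu$ is an ergodic invariant probability measure with compact support $\mathcal K$ and entropy $h_\mu>0$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm and take $x$ to have mean zero.

Fix a bounded complex neighborhood $\mathcal U$ of $\mathcal K$. Fix also a library $g:\mathcal U\to\mathbb C^n$ that is bounded, holomorphic and real at real points, and whose first $d$ components are $x$. The model with $\Gamma$ taps is

$$\hat g_{j+1}=\sum_{k=0}^{\Gamma-1}W_k\,\hat g_{j-k},\qquad \hat g_{-k}=g(x(-k\Delta t))\quad(0\le k<\Gamma).\tag{2.1}$$

The choice $g=x$ is the linear delay model of [4]. The weights minimize the population ridge loss

$$\Big\|g(x(\Delta t))-\sum_kW_k\,g(x(-k\Delta t))\Big\|^2+\lambda\sum_k|W_k|_F^2,\qquad\lambda\ge0.\tag{2.2}$$

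Let $\varepsilon_{\min}^2$ be the smallest eigenvalue of the second-moment matrix of the one-step residual.

The forecast $\hat x_j$ consists of the first $d$ components of $\hat g_j$. For a threshold $\eta>0$, the *forecast horizon* is

$$T_{\rm fch}(\eta)=\inf\{j\Delta t:\ \|x(j\Delta t)-\hat x_j\|^2>\eta\}.\tag{2.3}$$

This is a mean-square version of the trajectory-wise horizon in [4].

Two constants of the dynamics enter the results.

*Spectral decay.* Define the spectral measure $\nu$ by $\mathbb E\,x(t)\cdot x(0)=\int e^{i\omega t}d\nu(\omega)$, and set

$$a=\sup\Big\{b:\int e^{b|\omega|}\,d\nu<\infty\Big\}.\tag{2.4}$$

Trajectories in $\mathcal K$ extend boundedly to a common complex time strip. Hence $\int\omega^{2k}d\nu\le (C^{k+1}k!)^2$, and $a>0$.

*Entropy.* Let $\lambda_1>\dots>\lambda_L$ be the distinct positive Lyapunov exponents. Let $W^i$ be the unstable leaves associated with the exponents $\ge\lambda_i$. Write $D_i$ for their dimension and $h_i$ for the entropy along them (Appendix A 1). Set

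$$\kappa_\mu=\min_i\frac{D_i}{h_i}.\tag{2.5}$$

By [10], $h_L=h_\mu$ and $h_i-h_{i-1}\le\lambda_i(D_i-D_{i-1})$, where $h_0=D_0=0$, with equality throughout for SRB measures. Thus $\kappa_\mu$ is finite, and $\kappa_\mu=1/\lambda_1$ for SRB measures.

## III. Forecasting chaotic dynamical systems

### A. Forecasts with bounded gain

We first allow any forecast of the form

$$\hat x=b+\sum_kG_k.\tag{3.1}$$

Here $b$ is constant and the sum is finite. Each $G_k$ is a function of finitely many past states $x(-s)$ with $s\ge s_k\ge0$. It is holomorphic on the corresponding product of copies of $\mathcal U$, and real at real points. Products across different lags are allowed.

Fix $0<\gamma<\lambda_L$. The *gain* of (3.1) is

$$\sum_ke^{-\gamma s_k}\sup|G_k|,\tag{3.2}$$

where each supremum is over the complex domain. For a linear readout from a fixed library, the gain is at most a constant times a discounted $\ell^1$ norm of the weights.

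Let $\mathcal E_B(t)$ be the infimum of $\|x(t)-\hat x\|^2$ over forecasts of gain at most $B$. Shifting a forecast into the past does not increase its gain, so $\mathcal E_B(t)$ is nondecreasing in $t$. Define

$$T_\eta(B)=\sup\{t\ge0:\mathcal E_B(t)\le\eta\},\qquad \kappa(\eta)=\limsup_{B\to\infty}\frac{T_\eta(B)}{\ln\ln B}.$$

**Theorem 1.**

(a) *In general, $\lim_{\eta\to0}\kappa(\eta)\le\kappa_\mu$.*

(b) *If $\lambda_1$ is simple and $h_1>0$, there is $V>0$ such that $\kappa(\eta)\le1/h_1$ for every $\eta<V$. If in addition $\lambda_1$ is the only positive exponent and the flow has the K-property, one can take $V=\|x\|^2$.*

(c) *For every $\eta>0$, $\liminf_{B\to\infty}T_\eta(B)/\ln\ln B\ge1/\lambda_1$.*

The proof is given in Appendix A. For every SRB measure, parts (a) and (c) match and give the constant $1/\lambda_1$.

Part (b) applies, with $h_1=h_\mu$, to every positive-entropy measure of a three-dimensional flow, since such a measure has exactly one positive exponent. In the K case, forecasts beyond the barrier are asymptotically no better than the mean.

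### B. Trained models

The forecasts in Theorem 1(c) use increasingly rich features. The next result concerns the trained model (2.1) with its fixed library.

**Theorem 2.** *Let $\Delta t\to0$ and $\lambda\to0$, where $\lambda=0$ is allowed and $\ln(1/0)=\infty$.*

(a) *If $\Gamma\Delta t\ge w$ for a fixed $w>0$, then for every $\eta>0$ and $0<\beta<a/\pi$,*

$$T_{\rm fch}(\eta)\ge(\beta-o(1))\,\ln\min\Big\{\frac1{\Delta t},\ \ln\frac1\lambda\Big\}.$$

(b) *If $\kappa(\eta)<\infty$, then uniformly in $\Gamma$,*

$$T_{\rm fch}(\eta)\le(\kappa(\eta)+o(1))\,\ln\min\Big\{\ln\frac1{\lambda\Delta t},\ \frac1{\Delta t}\ln\frac1{\varepsilon_{\min}\Delta t}\Big\}.$$

The proof is given in Appendix B. The two bounds have the same order in the regime

$$\ln(1/\lambda)\le1/\Delta t\le\lambda^{-C},\qquad\Gamma\Delta t\ge w,\qquad\lambda\downarrow0,\tag{3.3}$$

with $C$ and $w$ fixed. For every sufficiently small $\eta$ they give

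$$\Big(\frac a\pi-o(1)\Big)\ln\ln\frac1\lambda\ \le\ T_{\rm fch}(\eta)\ \le\ \big(\kappa(\eta)+o(1)\big)\ln\ln\frac1\lambda.\tag{3.4}$$

In particular, a purely linear model with a fixed delay window forecasts arbitrarily far as the sampling is refined and the regularization removed. The failure observed in [4] is therefore not absolute. It is nevertheless expensive to overcome: the required number of digits grows exponentially with the horizon. Ridge regression is equivalent to training with white observation noise of variance $\lambda$ [12], so (3.4) can also be read as a law in the noise level.

The barrier also covers the linear Koopman rollout $Q\hat K^j\mathbf G$, which [4] distinguishes from the NVAR rollout. Here $\mathbf G$ contains all monomials of degree at most $M$ in $\Gamma$ taps, $\hat K$ is its population ridge regression matrix, and $Q$ selects the state.

**Corollary 3.** *If $\kappa(\eta)<\infty$, the horizon of $Q\hat K^j\mathbf G$ is at most*

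$$(\kappa(\eta)+o(1))\ln\big[M\ln(2\Gamma)+\ln(1/\lambda)\big]$$

*as $\lambda\downarrow0$, uniformly in $M$, $\Gamma$ and $\Delta t\le1$.*

## IV. An exactly solvable model system

**Theorem 4.** *There is an analytic vector field on an open subset of $\mathbb R^{10}$, with an attractor carrying an SRB measure, and a number $V>0$ with the following property. In the regime (3.3), the model with $g=x$ satisfies*

$$T_{\rm fch}(\eta)=\frac{1+o(1)}{\lambda_1}\ln\ln\frac1\lambda\qquad\text{for every }0<\eta<V.$$

*Proof.* Let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$. Take the suspension $(\mathbb T^2\times\mathbb R)/\{(y,s+1)\sim(Ay,s)\}$ with the flow $s\mapsto s+t$. Volume is ergodic and has a single positive exponent, with $\lambda_1=h_\mu=\ln\frac{3+\sqrt5}2$.

Put $\phi(s)=\exp(-\zeta\cosh\lambda_1s)$ with $\zeta>0$. For $k\in\{(1,0),(0,1)\}$ and $s_0\in\{0,\frac12\}$, define

$$F_{k,s_0}(y,s)=\sum_{l\in\mathbb Z}e^{2\pi ik\cdot A^ly}\,\phi(s-s_0-l).$$

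These functions respect the identification. For complex $y$, the $l$-th character is bounded by $\exp(C|\operatorname{Im}y|e^{\lambda_1|l|})$. The series therefore converges in a complex neighborhood, and $F_{k,s_0}$ is analytic.

As $\zeta\to\infty$, the quotient $F_{k,s_0}/\phi(s-s_0)$ tends to $e^{2\pi ik\cdot y}$ in $C^1(\mathbb T^2)$, uniformly for $|s-s_0|\le\frac14$. For large $\zeta$, the four functions $F_{k,s_0}$ together with $e^{2\pi is}$ thus embed the suspension in $\mathbb C^5=\mathbb R^{10}$.

Let $f_0$ be the transported vector field and $\Pi$ the nearest-point projection onto the image. Set $f(x)=f_0(\Pi x)-c(x-\Pi x)$ on a tubular neighborhood. This field is analytic. For large $c$, the image is attracting and all normal exponents are negative.

The characters in the series are distinct, so the autocorrelation of $F_{k,s_0}$ is $\int\phi(s+t)\phi(s)\,ds$. Its spectral density is $|\hat\phi|^2/2\pi$. Since

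$$|\phi(s+iv)|=\exp(-\zeta\cos\lambda_1v\,\cosh\lambda_1s),$$

a contour shift gives $|\hat\phi(\omega)|\le C_ve^{-v|\omega|}$ for every $0<v<\pi/(2\lambda_1)$. The coordinate $e^{2\pi is}$ contributes only the frequencies $\pm2\pi$. Hence $a/\pi\ge1/\lambda_1$. Theorem 1(b) gives $\kappa(\eta)\le1/\lambda_1$ for $\eta<V$, and Theorem 2 completes the proof. ∎

## V. Summary

On analytic flows with positive entropy, linear delay models in the regime (3.3) have a horizon of order $\ln\ln(1/\lambda)$ at small thresholds. Compared with the law for well-specified NVAR models in [4], linear propagation costs one additional logarithm. For SRB measures the barrier has the same prefactor $1/\lambda_1$, and Theorem 4 shows that this prefactor cannot be lowered even for $g=x$.

The results are asymptotic and concern mean-square error. Theorem 2 uses population weights, whereas the barrier in Theorem 1 applies to fixed weights however they were obtained. For a general flow and a fixed library, we have not determined where the constant lies between the two sides of (3.4).

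## Appendix A: Unstable leaves and the gain barrier

### 1. Results from smooth ergodic theory

Cut $f$ off outside a neighborhood of $\mathcal K$ and regard it as a smooth field on a large torus. The map $S=\Phi_\tau$ is ergodic for all but countably many $\tau>0$ [13]; fix such a $\tau$.

For each $i$, Ledrappier and Young [10] construct a measurable partition $\xi$ with the following properties. We denote its atoms by $\mathsf C$ and its conditional measures by $\mu_{\mathsf C}$.

1. Almost every atom lies in a leaf $W^i$. On a set of positive measure, the atoms lie in local leaves.
2. The partition $S^{-1}\xi$ refines $\xi$, and $H(S^{-1}\xi\mid\xi)=\tau h_i$.
3. For $i=1$, the measures $\mu_{\mathsf C}$ have local dimension $h_1/\lambda_1$ almost everywhere.
4. For $i=L$, the tail $\mathcal T=\bigcap_{k\ge0}\sigma(S^k\xi)$ is the Pinsker σ-algebra. The K-property means that this σ-algebra is trivial.

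For almost every $x$, the atom of $S^{-N}\xi$ containing $x$ has leaf diameter at most

$$e^{-(\lambda_i-o(1))N\tau}.\tag{A1}$$

Indeed, for each $\epsilon>0$ there is a set of positive measure on which the atoms contract backward at rate $\lambda_i-\epsilon$ with a uniform constant. Ratios of successive return times to this set tend to one, and the atoms are nested.

We also use the following bound [14]: $r\ge1$ real polynomials of degree at most $m\ge1$ in $D$ variables realize at most $(C_Dmr)^D$ patterns of signs in $\{-,0,+\}$.

### 2. Polynomial approximation along unstable leaves

Write $D=D_i$. Call an open subset of a leaf a *plaque* if it has a smooth coordinate $u$ ranging over the unit ball of $\mathbb R^D$, and a constant $c$, with the following property. For all $B$ and $m$, every forecast of gain at most $B$ differs there by at most $cB2^{-m}$ from a polynomial in $u$ of degree at most $m$.

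**Lemma 5.** *Almost every point lies in a plaque of its leaf.*

*Proof.* We use the Lyapunov–Perron construction of the local leaf (cf. [15]) with complex initial data.

Let $Y(t,t')$ be the linearized flow along the orbit of $x$. Let $P^+(t)$ be the Oseledets projection onto the exponents $\ge\lambda_i$, and put $P^-=1-P^+$. Choose $\alpha<\lambda_i$ larger than $\gamma$ and than all the remaining exponents. Define

$$\mathcal G(t,t')=\begin{cases}Y(t,t')P^-(t'),&t'<t,\\-Y(t,t')P^+(t'),&t'\ge t.\end{cases}$$

For almost every $x$, the multiplicative ergodic theorem gives

$$|\mathcal G(t,t')|\le c\,e^{\alpha(t-t')+\alpha|t'|/2},\qquad t,t'\le0.$$

The remainder $\mathcal N(t,y)=f(x(t)+y)-f(x(t))-Df(x(t))y$ is holomorphic for small complex $y$. It is $O(|y|^2)$ with derivative $O(|y|)$, uniformly in $t$. For $u$ in the complexified range of $P^+(0)$, consider

$$y(t)=Y(t,0)u+\int_{-\infty}^0\mathcal G(t,t')\,\mathcal N(t',y(t'))\,dt'.$$

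Use the norm $|y|_\alpha=\sup_{t\le0}e^{-\alpha t}|y(t)|$. The integrand is bounded by $c'|y|_\alpha^2e^{\alpha t}e^{\alpha t'/2}$, and the corresponding Lipschitz bound holds. For small $u$, the right side is therefore a contraction of a small ball.

Its fixed point is holomorphic in $u$, and satisfies $|y(t,u)|\le c''|u|e^{\alpha t}$ and $P^+(0)y(0,u)=u$. Each curve $x(t)+y(t,u)$ solves the differential equation. By uniqueness, the points $x+y(0,u)$ with real $u$ form a neighborhood of $x$ in its leaf.

Rescale $u$ so that, on the complex ball $|u|<2$, all these curves are defined and $|y|$ is less than half the distance from $\mathcal K$ to $\partial\mathcal U$. Every argument of $G_k$ is displaced by at most $Ce^{-\alpha s_k}$. The Schwarz lemma, applied on the complex line in the direction of this displacement, shows that $G_k$ changes by at most $Ce^{-\alpha s_k}\sup|G_k|$. The constant does not depend on the number of arguments.

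Thus $\hat x(u)-\hat x(0)$ is holomorphic and bounded by $CB$ on $|u|<2$. Its Taylor polynomial of degree $m$ has error at most $CB2^{-m}$ on $|u|\le1$. ∎

In what follows we take $m=\lceil2\log_2B\rceil$. The approximation error on each plaque then tends to zero, and $\ln m=\ln\ln B+O(1)$. Since leaves are second countable, almost every atom is covered, up to a $\mu_{\mathsf C}$-null set, by countably many plaques. They are used on one atom at a time, so no measurable choice is needed.

### 3. Proof of Theorem 1(a)

Choose $i$ with $D_i/h_i=\kappa_\mu$. Given $\delta>0$, choose $\delta'>0$ such that

$$h_i-2\delta'>D/(\kappa_\mu+\delta).\tag{A2}$$

Let $\mathcal P$ be the partition generated by finitely many $\mu$-null coordinate hyperplanes. Since $H(S^{-1}\xi\mid\xi)$ is finite, a sufficiently fine such partition satisfies $H(S^{-1}\xi\mid\xi\vee\mathcal P)\le\delta'\tau$.

Let $X_j$ be the cell containing $x(j\tau)$, and put $X=(X_0,\dots,X_{N-1})$. The chain rule gives

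$$N\tau h_i=H(S^{-N}\xi\mid\xi)\le H(X\mid\xi)+\sum_{j<N}H(S^{-j-1}\xi\mid S^{-j}\xi\vee S^{-j}\mathcal P).$$

Therefore

$$H(X\mid\xi)\ge N\tau(h_i-\delta').\tag{A3}$$

Suppose that $\kappa(\eta)>\kappa_\mu+\delta$, with $\eta$ to be fixed below. Put $N=\lfloor(\kappa_\mu+\delta)\tau^{-1}\ln\ln B\rfloor$. Along a sequence $B\to\infty$, there are forecasts $\hat x_j$ of gain at most $B$ with $\|x(j\tau)-\hat x_j\|^2\le2\eta$ for all $j<N$.

Call the index $j$ *bad* if $x(j\tau)$ lies within $2\rho$ of one of the hyperplanes, or if $|x(j\tau)-\hat x_j|>\rho$. The second event has probability at most $2\eta/\rho^2$. Set $Z_j=X_j$ if $j$ is bad, and $Z_j=*$ otherwise. Choosing first $\rho$ and then $\eta$ small ensures that $H(Z_j)\le\delta'\tau$. These choices do not depend on $B$. By (A3),

$$\int H_{\mu_{\mathsf C}}(X\mid Z)\,d\mu\ge N\tau(h_i-2\delta').\tag{A4}$$

Fix an atom, and choose $r$ plaques that cover all but $\epsilon$ of its mass. For large $B$, each $\hat x_j$ is within $\rho$ of a polynomial map $p_j$ of degree at most $m$ on each of these plaques. If $Z_j=*$, then $X_j$ is the cell containing $p_j(u)$.

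By the sign-pattern bound, the cells containing $p_0(u),\dots,p_{N-1}(u)$ form at most $(CmN)^D$ different sequences on each plaque. Hence

$$H_{\mu_{\mathsf C}}(X\mid Z)\le\ln(r+1)+D\ln(CmN)+\epsilon N\ln|\mathcal P|.$$

Divide by $N\tau$, let $B\to\infty$, and then let $\epsilon\to0$. For almost every atom, the upper limit is at most $D/(\kappa_\mu+\delta)$. The quotient is always bounded by $\tau^{-1}\ln|\mathcal P|$, so Fatou's lemma gives the same upper limit for its integral. This contradicts (A2) and (A4). ∎

### 4. Proof of Theorem 1(b)

Take $i=1$, so that $D=1$, and set $V=\|x-\mathbb E[x\mid\mathcal T]\|^2$. If $V=0$, then $\xi$ is the partition into points and $h_1=0$. Thus $V>0$. Property 4 gives $V=\|x\|^2$ in the stated K case.

For $\delta>0$, put

$$N=\lfloor(h_1^{-1}+\delta)\tau^{-1}\ln\ln B\rfloor,\qquad N'=\lfloor(h_1^{-1}+2\delta)\tau^{-1}\ln\ln B\rfloor.$$

Take any sequence of forecasts $\hat x$ of gain at most $B$, with $B\to\infty$. Clip each component to $[-R,R]$, where $R=\max_{\mathcal K}|x|$. The resulting forecast $\bar x$ has no larger error. We claim that

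$$\|\bar x-\mathbb E[\bar x\mid S^{-N}\xi]\|\to0.\tag{A5}$$

By bounded convergence, it suffices to prove convergence in $\mu_{\mathsf C}$-measure for one component, on one plaque of a typical atom. On that plaque, the component is uniformly within $o(1)$ of a clipped polynomial $\bar p$ of degree at most $m$. The total variation of $\bar p$ is at most $2Rm$.

Choose $0<\gamma'<\lambda_1$ and $0<d'<h_1/\lambda_1$ with $\gamma'd'(h_1^{-1}+\delta)>1$, and put $r=e^{-\gamma'N\tau}$. Then $mr^{d'}\to0$. Call a point $u$ *good* if its atom of $S^{-N}\xi$ lies in the subinterval $[u-r,u+r]$ of the plaque and $\mu_{\mathsf C}[u-2r,u+2r]\le r^{d'}$. By (A1) and property 3, almost every point is good for all large $B$.

For any $v$, the good points within distance $r$ of $v$ have mass at most $r^{d'}$, since they all lie within $2r$ of any one of them. Fubini's theorem gives

$$\int_{\rm good}\ \operatorname*{osc}_{[u-r,u+r]}\bar p\ \ d\mu_{\mathsf C}(u)\le r^{d'}\int|d\bar p|\le2Rm\,r^{d'}\to0.$$

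This proves (A5).

Conditional expectation is an orthogonal projection, so (A5) and invariance of $\mu$ give

$$\|x(N'\tau)-\hat x\|\ge\big\|x-\mathbb E[x\mid S^{N'-N}\xi]\big\|-o(1).$$

The right side tends to $\sqrt V$ by reverse martingale convergence. Thus $T_\eta(B)\le N'\tau$ for $\eta<V$ and large $B$. Letting $\delta\to0$ completes the proof. ∎

### 5. Proof of Theorem 1(c)

Given $\delta>0$, the subadditive ergodic theorem provides an $s$ such that $\Phi_s$ is ergodic and $\int\ln|D\Phi_s|\,d\mu<(\lambda_1+\delta)s$. For small $\rho$, the inequality persists when the integrand is replaced by its supremum over the ball of radius $\rho$. We also require $2\rho^2\le\eta$.

Apply Birkhoff's theorem to this supremum, and apply the mean value theorem inductively along the orbit. For almost every $x$ and all large $t\in s\mathbb N$, the map $\Phi_t$ then sends the ball of radius $r=e^{-(\lambda_1+2\delta)t}$ about $x$ into the ball of radius $\rho$ about $x(t)$.

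Regard $\Phi_t$ as a bounded $\mathbb R^d$-valued function on the torus. Let $G$ be its Fejér mean of order $N=\lceil e^{(\lambda_1+3\delta)t}\rceil$. The kernel has mass $O(1/(Nr))\to0$ outside radius $r$, so $\limsup|G(x)-x(t)|\le\rho$ almost everywhere.

The functions $G$ are uniformly bounded at real points. Hence $\|G-x(t)\|^2\le\eta$ for large $t$. As a trigonometric polynomial of order $N$ with bounded coefficients, $G$ has gain at most $e^{CN}$. Therefore $T_\eta(B)\ge(\lambda_1+3\delta)^{-1}\ln\ln B-O(1)$. ∎

## Appendix B: Horizon of the trained model

### 1. Ridge regression as a projection

We use the projection form of the Wiener filter [2, 3], with the ridge term represented by white noise [12]. In $L^2(\mu)\oplus\ell^2$, define the $n$-tuples

$$y_k=g(x(k\Delta t))\oplus\sqrt\lambda\,e_k,\qquad k\in\mathbb Z,$$

where the components of all the $e_k$ form an orthonormal basis of $\ell^2$. Let $U$ be the unitary time shift, so that $Uy_k=y_{k+1}$.

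Let $P$ project orthogonally onto the span $\mathcal H$ of the components of $y_0,\dots,y_{1-\Gamma}$. The loss (2.2) equals $\|y_1-\sum_kW_ky_{-k}\|^2-n\lambda$. Hence $Py_1=\sum_kW_ky_{-k}$.

Write the rollout as $\hat g_j=\sum_kW_{j,k}\,g(x(-k\Delta t))$. The contraction $K=PU|_{\mathcal H}$ generates the same recursion as (2.1), so

$$K^jy_0=\sum_kW_{j,k}\,y_{-k}.\tag{B1}$$

### 2. An extrapolation stencil and proof of Theorem 2(a)

Let $y$ be one of the first $d$ components of $y_0$. By (B1), it suffices to show that $\|U^jy-K^jy\|\to0$ uniformly over the stated range of times.

*Reduction to polynomial approximation.* Sz.-Nagy's dilation theorem [16] states that there is a unitary $\hat U$ on a space containing $\mathcal H$ whose powers $\hat U^k$ compress to $K^k$ for all $k\ge0$. Its negative powers compress to the powers of $K^*$.

Let $\nu_1$ and $\nu_2$ be the spectral measures of $y$ for $U^{-1}$ and $\hat U^{-1}$, on the circle $|z|=1$. We have $K^{*k}y=U^{-k}y$ for $0\le k<\Gamma$. Thus the two measures give the same integral to every trigonometric polynomial of degree less than $\Gamma$. For a polynomial $q$ of degree less than $\Gamma$, the same identity gives

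$$\|U^jy-K^jy\|\le\|z^{-j}-q\|_{L^2(\nu_1)}+\|z^{-j}-q\|_{L^2(\nu_2)}.\tag{B2}$$

*The stencil.* Choose $\theta\in(0,1)$ with $b:=\pi\beta\sqrt{1+\theta}<a$ and $2\theta\beta<w$. Choose $0<c<\theta\beta\min\{1,1/(4b)\}$, and put

$$N=\Big\lfloor c\min\Big\{\frac1{\Delta t},\ln\frac1\lambda\Big\}\Big\rfloor,\qquad J=\lceil\ln N\rceil,\qquad\ell=\Big\lfloor\frac{\theta\beta}{N\Delta t}\Big\rfloor\ge1.$$

The lag $\sigma=\ell\Delta t$ lies in $[\theta\beta/(2N),\theta\beta/N]$.

Consider any lead time

$$t=j\Delta t\le\beta\sum_{l=J}^N\frac1l=(\beta-o(1))\ln N.$$

Write $t=\sum_{l=J}^N\tau_l$ with $0\le\tau_l\le\beta/l$. We take a product of Euler steps of these lengths, using a backward difference for the derivative:

$$q(z)=\prod_{l=J}^N(1+\tau_l\nabla),\qquad\nabla=\frac{1-z^\ell}\sigma.$$

Let $z=e^{-i\omega\Delta t}$. Since $2\operatorname{Re}\nabla=\sigma|\nabla|^2$,

$$|1+\tau_l\nabla|^2=1+\tau_l(\tau_l+\sigma)|\nabla|^2\le1+(1+\theta)\beta^2|\nabla|^2/l^2.$$

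Euler's product $\prod_{l\ge1}(1+v^2/l^2)=\sinh(\pi v)/(\pi v)\le e^{\pi v}$ then yields

$$|q|^2\le e^{b|\nabla|}\le\exp\big(b\min\{|\omega|,2/\sigma\}\big).\tag{B3}$$

Taylor's formula gives $|1+\tau_l\nabla-e^{i\omega\tau_l}|\le\tau_l(\tau_l+\sigma)\omega^2/2\le\beta^2\omega^2/l^2$. Multiplying the factors, we obtain

$$|q-z^{-j}|\le e^{2\beta^2\omega^2/J}-1.\tag{B4}$$

*A majorant of low degree.* The integer $j$ may exceed $\Gamma$, so the two terms in (B2) need not agree. To control both, set

$$R(z)=\frac1{\ell\sigma^2}\sum_{k=1}^\ell|1-z^k|^2.$$

For all real $\omega$, we have $R\le\min\{\omega^2,4/\sigma^2\}$. For $|\omega|\le\pi/\Delta t$, we also have

$$R\ge\tfrac18\min\{\omega^2,\sigma^{-2}\}.\tag{B5}$$

If $|\omega|\sigma\le\pi$, this follows from $|1-z^k|\ge2k|\omega|\Delta t/\pi$. Otherwise $\ell\ge2$ and $|\sum_{k=1}^\ell z^k|\le1/\sin(\pi/2\ell)\le\ell/\sqrt2$, so $R\ge(2-\sqrt2)/\sigma^2$.

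Fix $\epsilon>0$. Use (B4) for $|\omega|\le4/\sqrt\epsilon$ and (B5) on the rest of the circle. For large $N$ this gives

$$|z^{-j}-q|^2\le\epsilon\,\big[1+R\,(1+|q|^2)\big]\qquad(|z|=1).$$

The bracket is a trigonometric polynomial of degree at most $\ell(N+1)<w/\Delta t\le\Gamma$. It therefore has the same integral for $\nu_1$ and $\nu_2$. By (B3), this integral is at most

$$\|y\|^2+\int\omega^2(1+e^{b|\omega|})\,d\nu+\frac{4\lambda}{\sigma^2}\big(1+e^{2b/\sigma}\big).$$

The middle term is finite because $b<a$. The last term tends to zero because $\lambda\le e^{-N/c}$ and $2b/\sigma\le4bN/(\theta\beta)$, with $4b/(\theta\beta)<1/c$. Thus (B2) is at most $C\sqrt\epsilon$, uniformly over the stated lead times. ∎

### 3. Gain of the rollout and proof of Theorem 2(b)

If all forecasts up to time $T_\eta(B)+\Delta t$ have gain at most $B$, then $T_{\rm fch}(\eta)\le T_\eta(B)+\Delta t$. We give two estimates of the gain.

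*In terms of the ridge parameter.* By (B1) and contractivity,

$$\lambda\sum_k|W_{j,k}|_F^2\le\|K^jy_0\|^2\le C.$$

Cauchy–Schwarz bounds the gain by $C(\lambda\Delta t)^{-1/2}$, uniformly in $j$ and $\Gamma$. This gives the first bound.

*In terms of the training residual.* Assume $\varepsilon_{\min}>0$. By (B1),

$$\|K^jy_0\|^2-\|K^{j+1}y_0\|^2=\|W_{j,0}(y_1-Py_1)\|^2\ge\varepsilon_{\min}^2|W_{j,0}|_F^2.$$

Hence $\sum_j|W_{j,0}|_F^2\le C/\varepsilon_{\min}^2$. With $r=e^{-\gamma\Delta t/4}$, it follows that

$$\sum_j|W_{j,0}|\,r^j\le\Lambda:=\frac{C}{\varepsilon_{\min}\sqrt{\Delta t}}.$$

The impulse response $\Psi(z)=\sum_{j\ge0}W_{j,0}z^j$ is the inverse of $\mathcal A(z)=I-\sum_kW_kz^{k+1}$. Therefore $n\ln\Lambda-\ln|\det\Psi|$ is nonnegative and harmonic on $|z|<r$, with value $n\ln\Lambda$ at zero. Harnack's inequality bounds it by $C\Delta t^{-1}\ln\Lambda$ on $|z|=r^2$. On that circle,

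$$|\mathcal A|\le\Lambda^{n-1}/|\det\Psi|\le\Lambda^{C/\Delta t}.$$

Cauchy's estimate now gives $\sum_k|W_k|e^{-\gamma k\Delta t}\le\Lambda^{C'/\Delta t}$.

Set $W_k=0$ for $k\ge\Gamma$. The recursion $W_{j+1,k}=W_{j,k+1}+W_{j,0}W_k$ yields

$$W_{j,k}=\sum_{l=0}^{j-1}W_{l,0}\,W_{k+j-1-l},\qquad j\ge1.$$

The gain at lead time $t$ is consequently at most $Ce^{\gamma t}\Lambda^{1+C'/\Delta t}$. For $t\le\Delta t^{-1}\ln\Lambda$, this is at most $B=\Lambda^{C''/\Delta t}$. That range of times eventually contains $T_\eta(B)+\Delta t=O(\ln\ln B)$, which gives the second bound. ∎

### 4. Proof of Corollary 3

Let $C_0$ and $C_1$ be the correlation matrices of $\mathbf G$ at lags $0$ and $\Delta t$, so that $\hat K=C_1(C_0+\lambda I)^{-1}$. Stationarity and the Schur complement give

$$\hat K(C_0+\lambda I)\hat K^T=C_1(C_0+\lambda I)^{-1}C_1^T\le C_0.$$

Iterating, $\lambda|Q\hat K^j|_F^2\le\|x\|^2+d\lambda$ for all $j$. Since $\sup|\mathbf G|\le(C\Gamma)^M$ on $\mathcal U^\Gamma$, every forecast has gain at most $C\lambda^{-1/2}(C\Gamma)^M$. The claim follows from the definition of $\kappa(\eta)$. ∎
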